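# COUNTEREXAMPLES TO THE GLOBAL CONVERGENCE OF VARIABLE METRIC METHODS WITH INVARIANT SAFEGUARDS

Claude

*Autonomous unpublished manuscript*

Variable metric updates are commonly skipped or damped when the numbers $\varrho=d^TH^{-1}d$, $\sigma=y^Td$, $\tau=y^THy$ are out of proportion. The paper shows that no tightening of such tests gives global convergence for nonconvex functions. For every $0<b\le 1/2$, the BFGS and DFP methods with backtracking and without restarts can fail on a $C^\infty$ function with compact level sets, although $\varrho=\sigma$ and $\tau=(1+b^2)\sigma$ in every iteration. Seven variables suffice for the BFGS method with bisection. Failure with unit steps is proved for every invariant rank-two rule which accepts one such pair $(d,y)$ and lets $g^THg$ increase for one nondegenerate pair. For the BFGS method with unit steps and $\varrho\le\sigma$, the bound on $\tau/\sigma$ which separates convergence from possible failure is $3/2$.

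## 1. INTRODUCTION

We are concerned with the safeguards used in Lukšan's algorithm [6] for the problem

$$\min_{x\in L_n}\ \max_{i\in K} f_i(x), \tag{1.1}$$

where $L_n\subset R_n$ is a polyhedron and the functions $f_i$ are smooth but not necessarily convex. It is proved in [6] that descent directions can be found, but no convergence theorem is given. Any such theorem, for this algorithm or for an improved one, has to cover a single function $f$ on $R_n$. Without the optional restarts, an iteration then has the form

$$s=-Hg,\qquad x^+=x+\alpha s, \tag{1.2}$$

where $g=\nabla f(x)$, $H=SS^T$ is positive definite, and $H=I$ at the start. By *backtracking* we mean that $\alpha$ is the first of the numbers $1,\beta,\beta^2,\dots$ for which

$$f(x^+)-f(x)\le\varepsilon_2\alpha s^Tg. \tag{1.3}$$

Here $0<\beta<1$ and $0<\varepsilon_2<1/2$. Bisection is the case $\beta=1/2$.

Put $d=x^+-x$, $y=g^+-g$, $\tilde d=S^{-1}d$, $\tilde y=S^Ty$ and

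$$\varrho=\tilde d^T\tilde d,\qquad \sigma=\tilde y^T\tilde d,\qquad \tau=\tilde y^T\tilde y .$$

The new matrix is $H^+=SUS^T$, where

$$U=I-\frac{\tilde y\tilde y^T}{\tau}+\frac{\tilde d\tilde d^T}{\sigma}+\varphi\tau\Big(\frac{\tilde d}{\sigma}-\frac{\tilde y}{\tau}\Big)\Big(\frac{\tilde d}{\sigma}-\frac{\tilde y}{\tau}\Big)^T . \tag{1.4}$$

The parameter $0\le\varphi\le1$ is fixed. The values $0$ and $1$ give the DFP and BFGS methods respectively. Two safeguards are offered in [6], with thresholds $\varepsilon_3,\varepsilon_4\in(0,1)$.

(a) If $\sigma<\varepsilon_3\tau$, the update is skipped.

(b) If $\sigma<\varepsilon_4\tau$, then $\tilde d$ is replaced by $\mu\tilde d+(1-\mu)\tilde y$, with $\mu$ chosen so that $\sigma$ becomes $\varepsilon_4\tau$.

Powell's damping [10] modifies $\tilde y$ in a similar way when $\sigma<0.2\varrho$. All three tests use only the ratios $\varrho:\sigma:\tau$, so they are invariant under linear changes of variables. We ask whether a stricter threshold, or a better procedure of this kind, can ensure $\liminf\|g_k\|=0$.

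The BFGS method with Wolfe steps converges for smooth convex functions with bounded level sets [9]. Li and Fukushima [4] obtained convergence for nonconvex functions by a skipping test which uses Euclidean norms and is not invariant. Failures of unmodified methods were found by Powell [11], Dai [1], [2] and Mascarenhas [7], [8], and recently by Diao [3] and by Liu et al. [5]. The BFGS examples in [2] and [8] have unit steps and $\varrho=\sigma$, so they also apply to Powell's damping. By Theorem 4.3 below, however, no such example can pass the test $\sigma\ge\varepsilon_3\tau$ in every iteration when $\varepsilon_3>2/3$. We know of no earlier result covering all thresholds or arbitrary safeguards.

Our examples use pairs with

$$\varrho=\sigma,\qquad \tau=(1+b^2)\sigma . \tag{1.5}$$

For these pairs $\|\tilde y-\tilde d\|=b\|\tilde d\|$, so the old matrix already satisfies the secant equation with relative error $b$. We prove three results.

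- With backtracking, the method can fail while (1.5) holds in every iteration, for any $0<b\le1/2$ (Theorem 4.1). A safeguard which accepts these pairs is then never called.
- Failure is possible with unit steps only, for every invariant rank-two rule which accepts such a pair and lets $g^THg$ increase for some nondegenerate pair (Theorem 4.2). This includes (a) and (b) with all thresholds.
- For the unmodified BFGS method with unit steps and $\varrho\le\sigma$, the bound $\tau\le\kappa\sigma$ forces convergence if $\kappa<3/2$ and does not if $\kappa>3/2$ (Theorem 4.3).

We follow [1], [7], [8], [11] in first prescribing iterates which approach a cycle and then interpolating a function. Our cycles are assembled from a few elementary steps and checked by singular value estimates. This makes it possible to treat a rule whose formula is unknown.

## 2. DETERMINATION OF A CYCLE

In this section the gradients are chosen freely. A function which has these gradients is constructed in Section 3. We fix $0<b<1$ and define $p>0$ by $p^2=(1+b^2)/(1+\varphi b^2)$, so that $1\le p^2\le1+b^2$. The coordinate vectors are $e_0,\dots,e_{n-1}$.

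Let $\gamma=(g^THg)^{1/2}>0$. The method does not depend on the choice of the factor $S$ of $H$, and we always take one with $S^Tg=\gamma e_0$. Then

$$s=-\gamma Se_0,\qquad g=\gamma S^{-T}e_0,\qquad s^Tg=-\gamma^2. \tag{2.1}$$

By a *rotation* we mean any orthogonal matrix $Q$ with $Qe_0=e_0$. The factor $S$ may be replaced by $SQ$ at any time.

**Definition 2.1.** A *move* is a triple $(\alpha,\lambda,T)$, where $\alpha,\lambda>0$ and $T$ is a nonsingular matrix of order two with nonzero off-diagonal entries. It is *expanding* if $\lambda>1$. To make the move along a unit vector $v\perp e_0$, we let $T$ act in the basis $e_0,v$, extend it by the identity on the orthogonal complement, and set

$$d=\alpha s,\qquad S^+=ST,\qquad g^+=\lambda\gamma(S^+)^{-T}e_0 .$$

Thus $\gamma^+=\lambda\gamma$ and

$$\tilde d=-\alpha\gamma e_0,\qquad \tilde y=\gamma(\lambda T^{-T}e_0-e_0),\qquad U=TT^T. \tag{2.2}$$

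In the basis $e_0,v$, the quantities $\tilde d/\gamma$, $\tilde y/\gamma$ and $U$ are the same whenever the move is made.

The *basic move* is $(1,b/p,P)$, where

$$P=\begin{bmatrix}b/p&1\\1/p&0\end{bmatrix},\qquad P^{-1}=\begin{bmatrix}0&p\\1&-b\end{bmatrix}. \tag{2.3}$$

Here $\tilde y=\gamma(bv-e_0)$, so (1.5) holds and $s^Tg^+=0$. On the plane spanned by $e_0,v$, both $PP^T$ and (1.4) equal $e_0e_0^T+(be_0+v)(be_0+v)^T/p^2$. The basic move is therefore an iteration of the unmodified method with a unit step.

**Definition 2.2.** A *block* is a finite sequence of moves, each made along a given vector and followed by a given rotation (the identity unless stated otherwise). Its *matrix* $M$ is the product of all these matrices from left to right, and its *factor* $\lambda$ is the product of the numbers $\lambda$ of its moves. The block takes $S,\gamma$ to $SM,\lambda\gamma$.

**Lemma 2.1.** There is a block of three basic moves, along vectors in $V=\operatorname{span}(e_2,e_3,e_4)$, whose matrix $R$ satisfies $Re_0\in V$ and $R^{-T}e_0\in V$.

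*Proof.* Put $t=b^2/p<1$. Make the moves along $e_2$, $-te_2+\sqrt{1-t^2}\,e_3$ and $e_4$, and denote their matrices by $P_1,P_2,P_3$. The first two act trivially on $e_4$, so $R^{-T}e_0=pe_4$. Further,

$$P_3e_0=\frac{be_0+e_4}{p},\qquad P_2e_0=\frac{be_0-te_2+\sqrt{1-t^2}\,e_3}{p},\qquad P_1(be_0-te_2)=\frac bp e_2,$$

and $P_1e_3=e_3$. Hence $Re_0\in V$. □

The next lemma shows that $\gamma$ can be increased with little distortion of the metric, whatever the matrix of the expanding move may be.

**Lemma 2.2.** Let an expanding move with matrix $T$ be given, and let $\eta>0$. For some $m\ge5$ there is a block in $R_m$, using only this move and the basic one, whose factor $\lambda_E$ and matrix $E$ satisfy

$$\lambda_E>1,\qquad Ee_1=E^Te_1=e_1,\qquad \|E^j\|+\|E^{-j}\|=O(\lambda_E^{\eta j})\quad(j\to\infty).$$

If the integer powers of $T$ are bounded, one can take $m=5$.

*Proof.* If the powers are bounded, make the expanding move once along $e_2$.

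In general, make it repeatedly along $e_5$ and append the block of Lemma 2.1. With enough repetitions the factor $\lambda_E$ exceeds 1. Let $A$ be the resulting matrix on $\operatorname{span}(e_0,e_2,\dots,e_5)$. Since $Ae_0=Re_0$ and $A^{-T}e_0=R^{-T}e_0$, we have

$$e_0^TAe_0=e_0^TA^{-1}e_0=0. \tag{2.4}$$

Let $m=4L+2$, and divide the coordinates $2,\dots,4L+1$ into $L$ consecutive groups of four. End the block with the rotation $Q$ which shifts each group cyclically to the next. Then $E=AQ$, with $A$ extended by the identity, and $E$ is similar to $QA$.

Consider an eigenvector of $QA$ in the complement of $e_1$, with eigenvalue $\zeta\neq0$. Let $t$ be its coordinate with index 0, and let $z$ be its first group. Following the shift through all groups, we find that the other groups are multiples of $z$ and that

$$A(t,z)=(\zeta t,\zeta^Lz).$$

Let $C=\max(\|A\|,\|A^{-1}\|)$. By (2.4), $|\zeta t|\le C\|z\|$ and $|t|\le C|\zeta|^L\|z\|$. In particular $z\ne0$. Consequently

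$$|\zeta|^L\|z\|\le C(|t|+\|z\|)\le C(C+1)\|z\|\qquad\text{if }|\zeta|\ge1,$$

$$\|z\|\le C(|\zeta t|+|\zeta|^L\|z\|)\le C(C+1)|\zeta|^L\|z\|\qquad\text{if }|\zeta|\le1.$$

The spectral radii of $E$ and $E^{-1}$ are thus at most $(C^2+C)^{1/L}$. Neither $C$ nor $\lambda_E$ depends on $L$, so this bound is less than $\lambda_E^\eta$ for large $L$. □

**Definition 2.3.** Consider a block with moves $(\alpha_k,\lambda_k,T_k)$ along $v_k$, rotations $Q_k$, matrix $M$ and factor $\lambda<1$. Given vectors $a_0,c_0$, put

$$a_{k+1}=\lambda_k(T_kQ_k)^{-1}a_k,\qquad c_{k+1}=\lambda_k(T_kQ_k)^Tc_k. \tag{2.5}$$

The block is a *cycle* if $a_0,c_0$ can be chosen so that

(i) $\lambda M^{-1}a_0=a_0$ and $\lambda M^Tc_0=-c_0$;

(ii) the other $n-1$ eigenvalues of each of $\lambda M^{-1}$ and $\lambda M^T$ have modulus less than 1;

(iii) the vectors $e_0,v_k,a_k,c_k$ are linearly independent for each move.

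In view of (2.1), the vectors $a_k$ describe a part of the gradient which does not decay, and the vectors $c_k$ describe a part of the step which does not decay.

**Lemma 2.3.** (1) Let $b\le1/2$ and let an expanding move be given. Then there is a cycle using only this move and the basic one. If the integer powers of the matrix of the expanding move are bounded, one can take $n=7$.

(2) Let $p=1$ and $1/\sqrt2<b\le4/5$. Then there is a cycle of basic moves with $n=7$.

*Proof.* The eigenvalues of (2.3) are $\nu$ and $-1/(p\nu)$, where $\nu$ is the positive root of $\pi(t)=pt^2-bt-1$. We first show that $\nu>1$ and find $0<\theta<1$ with

$$\theta\nu>1,\qquad \theta^2p\nu<1. \tag{2.6}$$

In case (1) we have $p\le1+b/2$ and $0<p^2-b\le1-b/2$, so $\pi(p)<0<\pi(2)$. Thus $p<\nu<2$. A number $\theta$ satisfying (2.6) therefore exists, and $\theta>1/2\ge b/p$. In case (2) we have $\pi(1/b)=b^{-2}-2<0$ and $\pi(1/b^2)=b^{-4}(1-b^3-b^4)>0$, so we take $\theta=b$.

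Let $N$ be a large integer. In case (1), choose $\eta>0$ so that

$$\theta_1=\theta^2p\nu(\theta p/b)^{2\eta}<1,$$

apply Lemma 2.2, and let $j$ be the least integer with $\lambda_E^j\ge(\theta p/b)^N$. In case (2), put $m=5$, $j=0$, $E=I$ and $\theta_1=\theta^2\nu$.

We work in $R_n$ with $n=m+2$. Form a block from $j$ copies of the block with matrix $E$, then $N$ basic moves along $e_1$, and finally the block of Lemma 2.1. Its matrix $W=E^jP^NR$ acts trivially on the last two coordinates. Its factor $\lambda$ lies between two positive constant multiples of $\theta^N$, so $\lambda<1$ for large $N$.

Let $\omega(X)$ be the product of the two largest singular values of $X$. This is the norm of the second compound matrix of $X$. It is therefore submultiplicative, and it bounds the modulus of the product of any two eigenvalues of $X$, counted with multiplicity. For the extended matrices $P^{\pm N}$ it is at most the largest of $1$, $\|P^{\pm N}\|$ and $|\det P^{\pm N}|$, which is $O((p\nu)^N)$. Using $\omega(E^{\pm j})\le\|E^{\pm j}\|^2$, we get

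$$\omega(\lambda W^{-1})+\omega(\lambda W^T)=O(\theta_1^N). \tag{2.7}$$

Now put

$$\hat a=\lambda W^{-1}e_1=\lambda R^{-1}P^{-N}e_1,\qquad \hat c=\lambda W^Te_1=\lambda R^T(P^T)^Ne_1 .$$

The vectors $P^{-N}e_1$ and $(P^T)^Ne_1$ lie in $\operatorname{span}(e_0,e_1)$, so Lemma 2.1 gives $\hat a,\hat c\perp e_0$. The vector $e_1$ is an eigenvector of neither $P$ nor $P^T$. Hence $\|\hat a\|$ and $\|\hat c\|$ are at least positive multiples of $(\theta p\nu)^N$ and $(\theta\nu)^N$, and both tend to infinity.

For large $N$ we can therefore choose linearly independent vectors $a',c'$, supported on the last two coordinates, with

$$\|a'\|^2=\frac{\|\hat a\|^2-1}{1-\lambda^2},\qquad \|c'\|^2=\frac{\|\hat c\|^2-1}{1-\lambda^2},\qquad a'^Tc'=-1 .$$

Put $a_0=e_1+a'$ and $c_0=e_1+c'$. Then $\|\lambda W^{-1}a_0\|=\|a_0\|$ and $\|\lambda W^Tc_0\|=\|c_0\|$. Also $(W^{-1}a_0)^TW^Tc_0=a_0^Tc_0=0$, and all four vectors are orthogonal to $e_0$. Consequently there is a rotation $Q$ with

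$$Qa_0=\lambda W^{-1}a_0,\qquad Qc_0=-\lambda W^Tc_0 .$$

Append $Q$ to the last move, so that $M=WQ$. This gives (i), and (ii) follows from (2.7) for large $N$. Before each move, the last two coordinates of $a_k,c_k$ are positive multiples of those of $a',c'$, while those of $e_0,v_k$ vanish. This proves (iii). □

## 3. CONSTRUCTION OF THE OBJECTIVE FUNCTION

Fix a cycle and repeat it indefinitely. From now on we denote its rotations and its vectors (2.5) by $\bar Q_k,\bar a_k,\bar c_k$, and we put $\bar u_k=e_0^T\bar a_k$ and $\bar w_k=e_0^T\bar c_k$. All these sequences have period $r$, where $r$ is twice the number of moves in the cycle. Since $\bar w_{k+r/2}=-\bar w_k$,

$$\sum_{k=0}^{r-1}\alpha_k\bar w_k=0. \tag{3.1}$$

We first show that the numbers $\bar u_k,\bar w_k$ can be perturbed freely by changing only the rotations.

**Lemma 3.1.** For each $\delta>0$ there is $\delta'>0$ with the following property. If $|u_k-\bar u_k|\le\delta'$ and $|w_k-\bar w_k|\le\delta'$ for all $k\ge0$, then there are rotations $Q_k$ and vectors $a_k,c_k$, within $\delta$ of $\bar Q_k,\bar a_k,\bar c_k$, which satisfy (2.5) and

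$$e_0^Ta_k=u_k,\qquad e_0^Tc_k=w_k .$$

*Proof.* The off-diagonal entries of each move are nonzero. Hence the equations

$$e_0^Ta_k=u_k,\quad \lambda_ke_0^TT_k^{-1}a_k=u_{k+1},\quad e_0^Tc_k=w_k,\quad \lambda_ke_0^TT_k^Tc_k=w_{k+1}$$

determine the projections of $a_k,c_k$ on $\operatorname{span}(e_0,v_k)$. These differ from the unperturbed projections by $O(\delta')$.

Let the $n\times2$ matrix $Y_k$ contain the components of $a_k,c_k$ orthogonal to this plane, which are still to be chosen, and let $\Gamma_k=Y_k^TY_k$. The triples

$$(e_0,a_{k+1},c_{k+1}),\qquad (e_0,\lambda_kT_k^{-1}a_k,\lambda_kT_k^Tc_k) \tag{3.2}$$

have the same Gram matrix exactly when

$$\Gamma_{k+1}=\lambda_k^2\Gamma_k+\Delta_k, \tag{3.3}$$

where the symmetric matrix $\Delta_k$ is a quadratic function of the projections already determined. The unperturbed matrices $\bar\Gamma_k$ satisfy (3.3) with $\bar\Delta_k=\Delta_k+O(\delta')$, and they are positive definite by (iii).

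Define $\Gamma_k$ by (3.3), starting from $\Gamma_0=\bar\Gamma_0$. The product of the $\lambda_k$ over a period is less than 1, so $\Gamma_k-\bar\Gamma_k=O(\delta')$ uniformly in $k$. For small $\delta'$ we can thus take $Y_k=\bar Y_k\bar\Gamma_k^{-1/2}\Gamma_k^{1/2}$.

It remains to find $Q_k$. Complete $(e_0,\bar a_{k+1},\bar c_{k+1})$ to a basis. Append the added vectors to the first triple in (3.2), and append their images under $\bar Q_k$ to the second. Orthonormalize both bases by the Gram–Schmidt process, and let $Q_k$ map the first result to the second. Since the Gram matrices of the triples agree, $Q_k$ maps the first triple to the second. Hence it is a rotation and (2.5) holds. Only finitely many unperturbed configurations occur, so $Q_k\to\bar Q_k$ uniformly as $\delta'\to0$. □

**Lemma 3.2.** Let $\delta$ be small enough. Start from $S_0=I$, $g_0=e_0$, and make the moves of the cycle with the rotations of Lemma 3.1. Then there are nonzero vectors $\ell,h$ and a number $0<q<1$ such that

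$$g_k=u_k\ell+O(q^k),\qquad s_k=-w_kh+O(q^k),\qquad \gamma_k=O(q^k).$$

*Proof.* The last estimate follows from $\lambda<1$.

The matrices $\Phi_k=\gamma_kS_k^{-1}$ satisfy $\Phi_0=I$ and the first recurrence in (2.5). Write $\Phi_{(j+1)r}=N_j\Phi_{jr}$. Then $N_ja_{jr}=a_{(j+1)r}$, and $N_j$ is uniformly close to $(\lambda M^{-1})^2$. The matrix

$$Z_j=I+(a_{jr}-\bar a_0)\bar a_0^T/\|\bar a_0\|^2$$

is close to $I$ and maps $\bar a_0$ to $a_{jr}$. In a fixed basis beginning with $\bar a_0$, we therefore have

$$Z_{j+1}^{-1}N_jZ_j=\begin{bmatrix}1&*\\0&D_j\end{bmatrix},$$

with bounded first rows. By (ii), the matrices $D_j$ are uniformly close to a fixed matrix of spectral radius less than 1. For small $\delta$ they have norm at most $q_1<1$ in a suitable common norm. The products of the displayed matrices then converge geometrically to a matrix with range spanned by $\bar a_0$.

It follows that $\Phi_k=a_k\ell^T+O(q^k)$ for some $\ell$ and $q<1$, first for multiples of $r$ and then, by (2.5), for all $k$. Since $\Phi_ka_0=a_k$ does not tend to zero, $\ell\ne0$. The same argument gives $\gamma_kS_k^T=c_kh^T+O(q^k)$ with $h\neq0$. Now apply (2.1). □

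**Definition 3.1.** A function is *admissible* if it belongs to $C^\infty(R_n)$ and equals $\|x\|^2$ outside a ball. A method *fails* on it if, from some starting point, the iterates are bounded and $\inf_k\|g_k\|>0$.

An admissible function has compact level sets and a Lipschitz gradient.

**Lemma 3.3.** Let a cycle be given. For each of its moves, let a finite set of *rejected steplengths* be prescribed, all greater than the steplength of that move. Then there are an admissible function $f$ and a bounded sequence $x_{k+1}=x_k+\alpha_ks_k$, generated from $H_0=I$ by the moves of the cycle with suitable rotations, such that $g_k=\nabla f(x_k)$ and

$$f(x_{k+1})-f(x_k)=\tfrac12\alpha_ks_k^Tg_k,\qquad \inf_k\|g_k\|>0,\qquad \gamma_k\to0, \tag{3.4}$$

$$f(x_k+\alpha s_k)\ge f(x_k)+\tfrac12\quad\text{for every rejected }\alpha. \tag{3.5}$$

The number $\sup_k\gamma_k$ can be made arbitrarily small.

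*Proof.* By (3.1), the recurrence $\bar X_{k+1}=\bar X_k-\alpha_k\bar w_k$ has a solution of period $r$. Choose sequences $u_k$ and $X_k$ of period $r$, close to $\bar u_k$ and $\bar X_k$, such that all $u_k$ are nonzero, the numbers $X_0,\dots,X_{r-1}$ are distinct, and none of the latter equals any of the numbers

$$X_k+(\alpha/\alpha_k)(X_{k+1}-X_k),\qquad \alpha\text{ rejected at move }k. \tag{3.6}$$

This is possible because only finitely many nontrivial linear equations have to be avoided.

For a small $\varepsilon>0$, put

$$\xi_k=X_k+\frac{\varepsilon}{k+1},\qquad w_k=\frac{\xi_k-\xi_{k+1}}{\alpha_k},$$

and apply Lemmas 3.1 and 3.2. The steps are $d_k=(\xi_{k+1}-\xi_k)h+O(q^k)$, so a suitable choice of $x_0$ gives

$$x_k=\xi_kh+O(q^k). \tag{3.7}$$

We have $g_k^Td_k=-\alpha_k\gamma_k^2\to0$, while $u_k(\xi_{k+1}-\xi_k)$ stays away from zero for large $k$. Hence $\ell^Th=0$. The required function values are $F_k=\frac12\sum_{i\ge k}\alpha_i\gamma_i^2=O(q^k)$.

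Take $C^\infty$ functions $\psi_0,\psi_1$ of one variable such that $(\psi_0,\psi_1)=(0,u_k)$ near each $X_k$, and $(\psi_0,\psi_1)=(1,0)$ near each number (3.6). Put

$$\hat f(x)=\psi_0(t)+\psi_1(t)\,\ell^Tx,\qquad t=h^Tx/\|h\|^2 .$$

For large $k$ we have $\hat f(x_k)=O(q^k)$ and $\nabla\hat f(x_k)=u_k\ell$. Moreover, $\hat f(x_k+\alpha s_k)=1$ for every rejected $\alpha$.

Let $r_k=\varepsilon\|h\|/(4k^2)$. For large $k_0$, the balls with centres $x_k$ and radii $r_k$, $k\ge k_0$, are disjoint. Indeed, points whose indices differ modulo $r$ have different limits. If $l>k$ and $l\equiv k\pmod r$, then (3.7) gives

$$\|x_k-x_l\|\ge\frac{\varepsilon\|h\|}{(k+1)(k+2)}-O(q^k)>2r_k .$$

Let $\chi$ be a $C^\infty$ function supported in the unit ball and equal to 1 near the origin. Define

$$f(x)=\hat f(x)+\sum_{k\ge k_0}\chi\Big(\frac{x-x_k}{r_k}\Big)\Big[F_k-\hat f(x_k)+(g_k-\nabla\hat f(x_k))^T(x-x_k)\Big].$$

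The derivatives of order $i$ of the $k$-th term are $O(k^{2i}q^k)$. Thus $f\in C^\infty$, and $f(x_k)=F_k$, $\nabla f(x_k)=g_k$ for $k\ge k_0$. The sum is uniformly $O(q^{k_0})$. Hence (3.4) and (3.5) hold for $k\ge k_0$ when $k_0$ is large, and $\sup_{k\ge k_0}\gamma_k$ is as small as we wish.

Take $k_0$ divisible by $r$ and discard the earlier iterates. The substitution $x=S_{k_0}x'$ makes the initial matrix equal to $I$ and preserves the moves, the numbers $\gamma_k$, (3.4) and (3.5). Finally, use a smooth cutoff to change $f$ into $\|x'\|^2$ far from the bounded set of iterates and rejected points. □

## 4. LIMITS OF THE SAFEGUARDS

We now apply the lemmas with three choices of moves. In the first, a shortened step increases $\gamma$ although its ratios $\varrho:\sigma:\tau$ are those of the basic move.

**Theorem 4.1.** Let $0\le\varphi\le1$, $0<b\le1/2$ and $0<\beta<1$. For some $n$ there is an admissible function on which the method (1.2), (1.4) with backtracking fails, while (1.5) holds in every iteration. If $\varphi=1$ and some power of $\beta$ lies in $(b^2/4,b^2/2]$, one can take $n=7$. For bisection such a power exists for every $b$.

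*Proof.* Let $\alpha=\beta^J$, $J\ge1$, be so small that $\lambda^2=(1-\alpha)^2+b^2/p^2>1$. Put

$$T=\frac1\lambda\begin{bmatrix}1&b/p\\0&1/p\end{bmatrix}\begin{bmatrix}1-\alpha&-b/p\\b/p&1-\alpha\end{bmatrix}=\frac1\lambda\begin{bmatrix}1-\alpha+b^2/p^2&-\alpha b/p\\b/p^2&(1-\alpha)/p\end{bmatrix}.$$

Then $(\alpha,\lambda,T)$ is an expanding move, $TT^T=PP^T$, and $T^T((1-\alpha)e_0+\alpha bv)=\lambda e_0$. By (2.2),

$$\tilde d=-\alpha\gamma e_0,\qquad \tilde y=\alpha\gamma(bv-e_0).$$

This is $\alpha$ times the pair of the basic move. Hence (1.5) holds and $TT^T$ is the matrix (1.4).

Apply Lemma 2.3 (1) and Lemma 3.3, with the steplengths $1,\beta,\dots,\beta^{J-1}$ rejected at each expanding move. By (3.4) and (3.5), backtracking selects exactly the prescribed steps.

If $\varphi=1$, then $p=1$, and $\alpha\le b^2/2$ implies $\lambda>1$. Moreover,

$$\det T=1,\qquad (\operatorname{tr}T)^2-4=b^2(b^2-4\alpha)/\lambda^2 .$$

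For $\alpha>b^2/4$ the eigenvalues of $T$ are distinct and lie on the unit circle. Its integer powers are then bounded, which gives $n=7$. □

Any safeguard which leaves the update alone as long as all pairs satisfy (1.5) produces the same iterates, whatever it does in other situations. For the BFGS method with bisection, a threshold depending on $n$ does not help either.

The theorem also holds for quadratic interpolation safeguarded by $\alpha_{\rm new}\ge\beta\alpha$. By (3.5), the interpolated steplength is at most $\gamma_k^2\alpha$. If $\sup_k\gamma_k^2\le\beta$, the safeguard replaces it by $\beta\alpha$.

One could try to escape Theorem 4.1 by treating shortened steps separately, or by imposing the Wolfe conditions. We therefore turn to unit steps.

**Definition 4.1.** An *invariant rule* is an update $H^+=SUS^T$ with a positive definite matrix

$$U=I+\frac1\varrho[\tilde d,\tilde y]\,C\,[\tilde d,\tilde y]^T,$$

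where the symmetric matrix $C$ of order two depends only on $\sigma/\varrho$ and $\tau/\varrho$. Neither continuity nor the secant equation is required.

After a unit step, the new gradient in the old coordinates is $\hat g=S^Tg^+=\tilde y-\tilde d$. Thus $\gamma^2=\varrho$ and $(\gamma^+)^2=\hat g^TU\hat g$.

**Theorem 4.2.** Let an invariant rule satisfy the following two conditions.

(A) For at least one $b\in(0,1/2]$, it agrees with (1.4), for some $0\le\varphi\le1$, on the pairs (1.5).

(B) For at least one pair, $\hat g^TU\hat g>\varrho$, and neither $\hat g$ nor $U\hat g$ is a multiple of $\tilde d$.

Then, for some $n$, the method with this rule fails on an admissible function, with $\alpha=1$ and $f(x^+)-f(x)=\frac12s^Tg$ in every iteration. If the pair in (B) has $\varrho=\sigma$, then also $s^Tg^+=0$ in every iteration. If $U=I$ for the pair in (B), one can take $n=7$.

*Proof.* By (A), the basic move is an iteration of the method. Scale the pair in (B) and choose orthonormal coordinates so that $\tilde d=-e_0$ and $\hat g\in\operatorname{span}(e_0,v)$. The matrix $U$ is the identity on the complement of this plane.

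Put $\lambda^2=\hat g^TU\hat g>1$. Factor $U=TT^T$ on the plane, and multiply $T$ on the right by an orthogonal matrix so that $T^T\hat g=\lambda e_0$. Then

$$\hat g=\lambda T^{-T}e_0,\qquad U\hat g=\lambda Te_0 .$$

Neither vector is a multiple of $e_0$, so both off-diagonal entries of $T$ are nonzero. Hence $(1,\lambda,T)$ is an expanding move. By (2.2) and Definition 4.1, it agrees with the rule whenever it is made.

Apply Lemma 2.3 (1) and Lemma 3.3 with no rejected steplengths. The last two assertions hold because $s^Tg^+=\sigma-\varrho$ for a unit step, and because $T$ is orthogonal when $U=I$. □

**Corollary 4.1.** The BFGS and DFP methods can fail with procedure (a) for every $0<\varepsilon_3<1$, and with procedure (b) for every $0<\varepsilon_4<1$. In these examples all steps are unit steps satisfying (1.3) and $s^Tg^+=0$, hence also the strong Wolfe conditions. For (a), seven variables suffice.

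*Proof.* Condition (A) holds for small $b$. For (B), take $\tilde d=-e_0$ and $\hat g=tv$ with large $t$, so that $\varrho=\sigma=1$ and $\tau=1+t^2$. Since $\hat g\perp\tilde d$ and $\hat g^TU\hat g>0$, neither $\hat g$ nor $U\hat g$ is a multiple of $\tilde d$.

Procedure (a) gives $U=I$ and $\hat g^TU\hat g=t^2$. In procedure (b), $1-\mu\to\varepsilon_4$ as $t\to\infty$. The third term of the modified formula (1.4) then gives

$$\hat g^TU\hat g\ge\frac{(1-\mu)^2t^4}{\varepsilon_4(1+t^2)}\to\infty. \qquad\square$$

Condition (B) also holds for Powell's damping, and for every invariant rule which only chooses between (1.4) and skipping. To see this, fix $\sigma>\varrho$ and take $\tau$ large, so that $\tilde d$ and $\tilde y$ are independent. Powell's damping is then inactive. Skipping gives $\hat g^TU\hat g=\tau-2\sigma+\varrho>\varrho$. The update (1.4) gives

$$\hat g^TU\hat g\ge\varrho-\frac{\sigma^2}{\tau}+\frac{(\sigma-\varrho)^2}{\sigma}>\varrho,$$

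and $U\hat g$ is not a multiple of $\tilde d=U\tilde y$.

The preceding examples contain either shortened steps or a second kind of pair. For unit steps with $\varrho\le\sigma$, the last theorem determines how accurate all the pairs must be to exclude failure.

**Theorem 4.3.** Consider runs of the unmodified BFGS method in which every iteration has

$$\alpha=1,\qquad \varrho\le\sigma,\qquad \tau\le\kappa\sigma. \tag{4.1}$$

If $1\le\kappa<3/2$, then $\|g_k\|^2\le(2\kappa-2)^k\|g_0\|^2$ for $k\ge1$, for every differentiable function. If $\kappa>3/2$, there is an admissible function of seven variables on which such a run fails.

*Proof.* Let $\kappa<3/2$, and put $t=\sigma/\varrho$ and $z=\tau/\sigma$. By (4.1) and the Schwarz inequality, $1\le t\le z\le\kappa$. For $\varphi=1$,

$$\Big(\frac{\gamma^+}{\gamma}\Big)^2=\frac1\varrho\Big(\Big\|\frac\varrho\sigma\tilde y-\tilde d\Big\|^2+\frac{(\sigma-\varrho)^2}{\sigma}\Big)=t-3+\frac{1+z}{t}.$$

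This expression is convex in $t$, with values $z-1$ at $t=1$ and $(z-1)^2/z$ at $t=z$. It is therefore at most $\kappa-1$.

The matrix $U^{-1}=I-\tilde d\tilde d^T/\varrho+\tilde y\tilde y^T/\sigma$ has all eigenvalues equal to 1, except for the roots of $\zeta^2-(1+z)\zeta+t$. These positive roots have sum less than $5/2$ and product at least 1, so neither exceeds 2. Hence $\|H_k^{-1}\|\le2^k$. The estimate now follows from $\|g_k\|^2\le\gamma_k^2\|H_k^{-1}\|$.

If $\kappa>3/2$, choose $1/\sqrt2<b\le4/5$ with $1+b^2\le\kappa$, and apply Lemma 2.3 (2) and Lemma 3.3. □

The termination test of [6] is $\|S^Tg\|\le\varepsilon_5$, that is, $\gamma\le\varepsilon_5$. By (3.4), it is eventually satisfied in all our examples, at a point where $\|g\|$ has a positive lower bound independent of $\varepsilon_5$. The algorithm without restarts thus reports a false solution. Periodic restarts remove these examples, because they insert steepest descent steps.

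The rank-one update, also offered in [6], is not covered by our theorems. It already produces a singular matrix for the pairs (1.5). Each of our examples is a single trajectory in exact arithmetic, and we make no claim about its stability. We do not know whether condition (B) can be omitted from Theorem 4.2, and we leave open the case $\kappa=3/2$ of Theorem 4.3.
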